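# ECO Convergence without a Momentum Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Error-Compensating Optimizer (ECO) of Nikdan et al. (2026) trains quantized models without master weights by feeding rounding errors into the momentum buffer. Its convergence proof rests on a uniform bound on that buffer, obtained by expanding it over the whole training history. We give a proof that needs no such bound. It uses one potential function and looks at one iteration: the optimizer step is handled by completing a square, and the quantization step adds only a variance term. We recover the theorem on its full range of parameters, with smaller constants. The bounded-gradient assumption enters only in the last line. Wherever the original guarantee is nontrivial, that assumption can be dropped at the cost of a factor of two. The same potential also gives the guarantee for deterministic rounding.

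## 1. Introduction

Low-precision training usually accumulates updates in a high-precision copy of the model. ECO (Nikdan et al., 2026) saves this memory by rounding the weights after every step and adding a multiple of the rounding error to the momentum. Its main guarantee, Theorem 3.8 of that paper, concerns SGD with momentum (SGDM) on an $L$-smooth objective with gradients bounded by $G$. For momentum $\beta$, learning rate $\eta\le \frac1{2L}$, and unbiased rounding with variance at most $\sigma^2$, it states that

$$
\min_{0\le t<T}\mathbb E\|\nabla f(\hat\theta_t)\|^2
\le \frac{4(f(\theta_0)-f^*)}{\eta T}
+\frac{4\eta^2\beta^2L^2G^2}{(1-\beta)^2}
+\frac{4L^2\sigma^2}{1-\beta^2}. \tag{1}
$$

The original proof, which is the only one we know of, has three lemmas. The first identifies a virtual sequence. The second shows that the objective decreases along it, up to a multiple of the squared momentum. The third bounds the momentum uniformly in time. It unrolls the buffer, separates past gradients from past errors, removes cross terms between different times, and sums two geometric series.

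In this work, we show that the momentum never has to be bounded. The term that obstructs descent is proportional to $\|m\|^2$, and each SGDM step already dissipates a fixed fraction of $\|m\|^2$. If we add the right multiple of $\|m\|^2$ to the objective, the two effects cancel within the step. Quantization then changes only this added term, by a multiple of the rounding variance in expectation.

The resulting proof of (1) is a one-step inequality followed by a sum. It is given in full in Appendices A.1 and A.2 and relies on no outside result. The other appendices treat deterministic rounding and weaker readings of the unbiasedness assumption.

## 2. Related Work

**Analysis of ECO.** The algorithm, the bound (1), and its deterministic counterpart are due to Nikdan et al. (2026). So is the observation that the rounding error cancels from the virtual sequence (their Lemma 3.5). We keep that sequence and a smoothness estimate along it, and derive both directly. Their momentum bounds (Lemmas 3.7 and 3.9) are the part we remove.

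**Potentials for Momentum.** The virtual sequence goes back to the heavy-ball analysis of Ghadimi et al. (2015). For non-convex SGDM, Liu et al. (2020) add a weighted sum of all past squared increments to the objective at the virtual point. Defazio (2020) uses a three-term potential that also contains the objective at the actual iterate. Neither treats weight quantization. Our potential sees the weights only through the virtual point, which makes the effect of rounding easy to compute.

**Potentials for Error Feedback.** Virtual sequences are standard in the analysis of error feedback (Stich and Karimireddy, 2019). The closest precedent for our approach is Stich (2020), who replaces the unrolling of the error buffer by a Lyapunov function. Richtárik et al. (2021) also use a potential made of the objective and a squared error. We borrow this technique. Our contribution is a potential suited to ECO, and the resulting separation of the optimizer step from the quantization step.

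## 3. Method

We first recall the algorithm and define the potential. We then state the convergence results, whose proofs are in the appendices.

### 3.1 Notation and Background

**Notation.** The objective $f:\mathbb R^d\to\mathbb R$ is bounded below by $f^*$, and norms are Euclidean. For $\eta>0$ and $\beta\in(0,1)$, set

$$
\alpha=\frac1\eta\Bigl(1-\frac1\beta\Bigr),\qquad C=\frac{\eta\beta}{1-\beta},\qquad \kappa=LC .
$$

These constants satisfy

$$
C\alpha=-1,\qquad \eta+C=\frac{\eta}{1-\beta}. \tag{2}
$$

**ECO.** As in the original analysis, the algorithm starts from a fixed point $\hat\theta_0=\theta_0$ with $\hat m_0=0$. Write $g_t=\nabla f(\hat\theta_t)$. Each iteration begins with an *optimizer step*,

$$
\tilde m_{t+1}=\beta\hat m_t+(1-\beta)g_t,\qquad \tilde\theta_{t+1}=\hat\theta_t-\eta\tilde m_{t+1}. \tag{3}
$$

A *quantization step* follows. With quantizer $q$ and error $e_{t+1}=\tilde\theta_{t+1}-q(\tilde\theta_{t+1})$, it sets

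$$
\hat\theta_{t+1}=\tilde\theta_{t+1}-e_{t+1},\qquad \hat m_{t+1}=\tilde m_{t+1}+\alpha e_{t+1}. \tag{4}
$$

For $T\ge1$, we abbreviate

$$
\Delta=f(\theta_0)-f^*,\qquad A_T=\frac1T\sum_{t=0}^{T-1}\mathbb E\|g_t\|^2 .
$$

### 3.2 Convergence Analysis

#### 3.2.1 Assumptions

**Assumption 3.1 (Smoothness).** The gradient $\nabla f$ is $L$-Lipschitz.

**Assumption 3.2 (Unbiased Quantization).** For every $t\ge0$, $\mathbb E[e_{t+1}\mid e_1,\dots,e_t]=0$ and $\mathbb E\|e_{t+1}\|^2\le\sigma^2$.

**Assumption 3.3 (Bounded Gradient).** $\|\nabla f\|\le G$ everywhere.

Assumption 3.2 is the sense in which stochastic rounding is unbiased. Nikdan et al. write $\mathbb E[e_t]=0$ in their statement and use $\mathbb E[e_k\mid e_j]=0$ for $k>j$ in their proof. Section 3.3 settles both of these readings.

#### 3.2.2 The Potential

**Definition 3.4 (Potential).** For weights $\theta$ and momentum $m$, let

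$$
V(\theta,m)=f(\theta-Cm)-f^*+\frac{\eta\kappa^2}{2(1-\beta)}\|m\|^2 .
$$

We call $\theta-Cm$ the *virtual point* and write $V_t=V(\hat\theta_t,\hat m_t)$. Note that $V_t\ge0$ and $V_0=\Delta$.

**Lemma 3.5 (One-Step Inequality).** *Under Assumptions 3.1 and 3.2, if $\eta\le\frac1{2L}$, then*

$$
\mathbb E V_{t+1}\le \mathbb E V_t-\frac\eta4(1-2\kappa^2)\,\mathbb E\|g_t\|^2+\frac{\eta L^2\sigma^2}{2(1-\beta)} .
$$

The gradient term comes from the optimizer step, whose analysis is deterministic. The variance term comes from the quantization step, whose analysis uses no property of $f$.

#### 3.2.3 Convergence Theorem

**Theorem 3.6 (Convergence Rate).** *Under Assumptions 3.1 and 3.2, if $\eta\le\frac1{2L}$, then*

$$
A_T\le\frac{4\Delta}{\eta T}+2\kappa^2A_T+\frac{2L^2\sigma^2}{1-\beta}. \tag{5}
$$

*If Assumption 3.3 also holds, then*

$$
\min_{0\le t<T}\mathbb E\|\nabla f(\hat\theta_t)\|^2
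\le\frac{4\Delta}{\eta T}+\frac{2\eta^2\beta^2L^2G^2}{(1-\beta)^2}+\frac{2(1+\beta)L^2\sigma^2}{1-\beta^2}. \tag{6}
$$

*In particular, (1) holds.*

**Discussion on Bounded Gradients.** The middle term of (1) equals $4\kappa^2G^2$. Hence for $\kappa\ge\frac12$, (1) says no more than Assumption 3.3. For $\kappa\le\frac12$, we can instead move $2\kappa^2A_T$ to the left of (5) and obtain

$$
A_T\le\frac{8\Delta}{\eta T}+\frac{4L^2\sigma^2}{1-\beta}
$$

without Assumption 3.3. This version covers quadratic objectives, which Nikdan et al. use for their lower bound and which have unbounded gradients.

#### 3.2.4 Deterministic Rounding

Round-to-nearest is biased, but it still leaves the virtual point unchanged. The same potential therefore recovers Theorem 3.10 of Nikdan et al.

**Theorem 3.7 (Deterministic Convergence).** *Suppose that Assumptions 3.1 and 3.3 hold, that $\eta\le\frac1{2L}$, and that $\|e_t\|\le\delta$ for all $t$. Then*

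$$
\min_{0\le t<T}\|\nabla f(\hat\theta_t)\|^2\le\frac{4\Delta}{\eta T}+2L^2C^2\Bigl(G+\frac{|\alpha|\delta}{1-\beta}\Bigr)^2 .
$$

### 3.3 Weaker Forms of Unbiasedness

The pairwise condition in the original proof implies that errors at different times are uncorrelated. A small change to our potential gives (1) from this property alone.

**Proposition 3.8 (Uncorrelated Errors).** *Suppose that Assumptions 3.1 and 3.3 hold and that $\eta\le\frac1{2L}$. If $\mathbb E\|e_t\|^2\le\sigma^2$ for all $t$ and $\mathbb E\langle e_j,e_k\rangle=0$ for $j\ne k$, then (1) holds.*

Some condition linking different times is necessary.

**Proposition 3.9 (Zero Means Are Not Enough).** *The bound (1) can fail for the recursion (3)–(4) if the errors are only required to satisfy $\mathbb E[e_t]=0$ and $\mathbb E\|e_t\|^2\le\sigma^2$.*

## 4. Conclusion

The convergence of ECO follows from a single-iteration inequality for a two-term potential. The decay of the momentum pays for evaluating the gradient away from the virtual point, and rounding costs only its variance. This removes the momentum bound from the proof and improves the constants.

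**Limitations.** Like the original theorem, our results concern SGDM with exact gradients and a learning rate that is constant within a run. They do not cover the Adam variant of ECO.

## A. Convergence Proofs

All expectations below are finite. Indeed, since $\nabla f$ is Lipschitz, the iterates are square-integrable by induction and $f$ grows at most quadratically.

### A.1 Proof of Lemma 3.5

**Optimizer step.** Write $g=g_t$, $m=\hat m_t$, and $z=\hat\theta_t-Cm$. By (2) and (3), the virtual point moves from $z$ to

$$
\hat\theta_t-\frac{\eta}{1-\beta}\bigl(\beta m+(1-\beta)g\bigr)=z-\eta g .
$$

For $s\in[0,1]$, smoothness and $L\eta\le\frac12$ give $\|\nabla f(z-s\eta g)-g\|\le\kappa\|m\|+\frac s2\|g\|$. Therefore

$$
f(z-\eta g)-f(z)=-\eta\int_0^1\langle\nabla f(z-s\eta g),g\rangle\,ds
\le-\frac{3\eta}4\|g\|^2+\eta\kappa\|m\|\|g\| . \tag{7}
$$

By convexity of the squared norm,

$$
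\|\beta m+(1-\beta)g\|^2-\|m\|^2\le(1-\beta)\bigl(\|g\|^2-\|m\|^2\bigr). \tag{8}
$$

Adding $\frac{\eta\kappa^2}{2(1-\beta)}$ times (8) to (7) completes a square:

$$
V(\tilde\theta_{t+1},\tilde m_{t+1})-V_t\le-\frac\eta4(1-2\kappa^2)\|g\|^2-\frac\eta2\bigl(\|g\|-\kappa\|m\|\bigr)^2 .
$$

**Quantization step.** Since $C\alpha=-1$, step (4) subtracts $e_{t+1}$ from both $\theta$ and $Cm$. The virtual point therefore does not move. The vector $\tilde m_{t+1}$ is determined by $e_1,\dots,e_t$, so Assumption 3.2 gives $\mathbb E\|\hat m_{t+1}\|^2\le\mathbb E\|\tilde m_{t+1}\|^2+\sigma^2/C^2$. Hence

$$
\mathbb EV_{t+1}-\mathbb EV(\tilde\theta_{t+1},\tilde m_{t+1})\le\frac{\eta L^2\sigma^2}{2(1-\beta)} .
$$

Add the two steps in expectation and drop the square. $\square$

### A.2 Proof of Theorem 3.6

Sum Lemma 3.5 over $0\le t<T$, use $V_0=\Delta$ and $V_T\ge0$, and divide by $\eta T/4$. This gives (5), whatever the sign of $1-2\kappa^2$. For (6), use $\min_{t<T}\mathbb E\|g_t\|^2\le A_T$ on the left and $A_T\le G^2$ on the right. $\square$

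### A.3 Proof of Theorem 3.7

Let $M=G+|\alpha|\delta/(1-\beta)$. A full iteration gives $\hat m_{t+1}=\beta\hat m_t+(1-\beta)u_t$, where $u_t=g_t+\alpha e_{t+1}/(1-\beta)$ has norm at most $M$. Quantization does not move the virtual point, so (7) describes the full iteration. Combine it as before with (8), now with $u_t$ in place of $g$ in (8). Dropping the same square leaves

$$
V_{t+1}-V_t\le-\frac\eta4\|g_t\|^2+\frac{\eta\kappa^2}2M^2 .
$$

Sum over $0\le t<T$ and divide by $\eta T/4$. $\square$

## B. Proofs for Weaker Forms of Unbiasedness

### B.1 Proof of Proposition 3.8

Here we separate the accumulated error from the momentum, as Nikdan et al. do. Let $n_0=0$ and $n_{t+1}=\beta n_t+e_{t+1}$. Since $\mathbb E\langle n_t,e_{t+1}\rangle=0$, induction gives $\mathbb E\|n_t\|^2\le\sigma^2/(1-\beta^2)$.

The remainder $p_t=\hat m_t-\alpha n_t$ satisfies $p_0=0$ and $p_{t+1}=\beta p_t+(1-\beta)g_t$. We have $\kappa\|\hat m_t\|\le\kappa\|p_t\|+L\|n_t\|$, so two uses of $ab\le a^2+b^2/4$ give

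$$
\kappa\|\hat m_t\|\|g_t\|\le\kappa^2\|p_t\|^2+L^2\|n_t\|^2+\tfrac12\|g_t\|^2 .
$$

Set $W_t=f(\hat\theta_t-C\hat m_t)-f^*+\frac{\eta\kappa^2}{1-\beta}\|p_t\|^2$. Then (7), together with (8) for $m=p_t$, yields

$$
W_{t+1}-W_t\le-\frac\eta4(1-4\kappa^2)\|g_t\|^2+\eta L^2\|n_t\|^2 .
$$

Taking expectations and summing,

$$
A_T\le\frac{4\Delta}{\eta T}+4\kappa^2A_T+\frac{4L^2\sigma^2}{1-\beta^2}.
$$

Using $A_T\le G^2$ on the right gives (1). $\square$

### B.2 Proof of Proposition 3.9

Take $f(x)=\sin x$, so that $L=G=1$. Let $\theta_0=0$, $\beta=0.999$, and $\eta=(1-\beta)^2$. Unquantized SGDM with constant gradient $1$ has momentum $p_t=1-\beta^t$ and position $\mu_t=-\eta\sum_{k=1}^tp_k$. Draw a single $U$ uniformly from $[0,1)$, and choose the errors so that

$$
\hat\theta_t=2\pi\Bigl\lfloor\frac{\mu_t}{2\pi}+U\Bigr\rfloor .
$$

Then $g_t=1$ for every $t$, so the left side of (1) equals $1$.

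The residual $r_t=\hat\theta_t-\mu_t$ has mean zero and satisfies $|r_t|\le2\pi$. Both trajectories have virtual point $-\eta t$, so $\hat m_t=p_t+r_t/C$. By (3), $\tilde\theta_{t+1}=\mu_{t+1}+\beta r_t$. Thus $e_{t+1}=\beta r_t-r_{t+1}$, which has mean zero.

The increment $\hat\theta_{t+1}-\hat\theta_t$ equals $-2\pi$ with probability at most $\eta/(2\pi)$ and is zero otherwise. Its variance, $\mathbb E(r_{t+1}-r_t)^2$, is therefore at most $2\pi\eta$. It follows that

$$
\bigl(\mathbb Ee_{t+1}^2\bigr)^{1/2}\le2\pi(1-\beta)+\sqrt{2\pi\eta}\le9(1-\beta)=:\sigma .
$$

As $T\to\infty$, the right side of (1) tends to $4\beta^2(1-\beta)^2+324\,\frac{1-\beta}{1+\beta}<0.2$. So (1) fails for large $T$. $\square$
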